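# Short Proofs for Cost Problems in Parametric Time Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit parameter synthesis for time Petri nets with timing parameters, closed firing intervals, and integer cost rates and firing costs. Lime, Roux and Seidner established two principal results for this model. We give short, self-contained proofs of both.

We first prove that it is undecidable whether some rational parameter valuation lets a bounded net reach a given marking within a time bound, and hence within a cost bound. The reduction produces a safe net with two parameters. It uses one gadget for all counter instructions and is verified through a single identity on firing dates.

We then prove that their symbolic algorithms for bounded-cost and optimal-cost synthesis terminate and are exact on integer parameter valuations, provided that the net and the parameters are bounded and that run costs are bounded below. Correctness comes from rounding firing dates, and termination from one application of Dickson's lemma.

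## 1. Introduction

A real-time design often leaves some delays open, while the resources it may consume are limited. Parametric cost time Petri nets, introduced by Lime, Roux and Seidner [1], model both aspects. Firing intervals may have symbolic end-points, and a cost accumulates as time passes and transitions fire. One asks for the parameter values that allow a goal to be reached within a budget, or at the least possible cost.

Two results of [1] delimit what can be computed. With rational parameters, even the existence of a suitable valuation is undecidable [1, Proposition 3.2]. With bounded integer parameters, a symbolic exploration solves both synthesis problems for bounded nets whose run costs are bounded below [1, Propositions 5.9, 5.10 and 6.1]. These results belong to [1]; our purpose is to prove them more simply.

**Related work.** Alur, Henzinger and Vardi [2] proved undecidability for parametric timed automata by storing counters in the offsets of periodically reset clocks. Variants appear in [3, 4]. The encoding was rescaled to bounded time in [5, 6] and adapted to closed guards and bounded parameters in [7]. The net of [1] imitates such clocks, and we keep three of its devices: a period $b$, a unit $a$, and immediate transitions that discard unused tokens. Our loop excluding $a=0$ is a reduced form of its initialisation gadget.

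We store the counters as the two lags between three ordered processes. Abdulla, Atig and Krishna [8] use this representation for communicating timed automata. Prescribing the order of clock resets, so that non-negativity of delays performs comparisons, is also a known device; see [2] and, recently, [9].

Integer hulls were brought into parameter synthesis in [10]. Termination of priced symbolic exploration was proved through well-quasi-orders in [11, 12], and [11] already reduces subsumption to cost comparisons at integer points. Rounding the dates of a run is the digitization of Henzinger, Manna and Pnueli [13]; for time Petri nets, see Popova [14]. Averaging over a common rounding threshold is a standard way to prove integrality [15]. Abdulla and Mayr [16] obtain a related integrality property for priced nets by total unimodularity.

**Our contribution.** After recalling the model in Section 2, we prove undecidability in Section 3. The proof in [1] treats initialisation, increment, decrement and zero test separately, and follows interleavings that depend on the counter values. In our net, every instruction is three transitions fired in a fixed order, at dates given by one formula.

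In Section 4, one induction proves the correctness of a scheme that contains all four synthesis procedures of [1]. In Section 5, a rounding argument shows that integer hulls lose nothing at integer valuations. In Section 6, we prove termination by comparing integer points and taking convex combinations. For these last two steps, [1] imports a decomposition theorem and a well-quasi-order theorem from [12], and then analyses vertices and extremal rays. We need neither theorem, nor that analysis.

## 2. Parametric cost time Petri nets

### 2.1. Preliminaries

As in [1], firing intervals are closed: they have the form $[\alpha,\beta]$ or $[\alpha,\infty)$, with $\alpha\ge0$. For $d\ge0$, put $I\ominus d=\{\theta\ge0\mid\theta+d\in I\}$.

A *polyhedron* is the set of real solutions of finitely many non-strict linear inequalities with rational coefficients. Its *integer hull* $\mathsf{IH}(D)$ is the convex hull of its integer points.

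We use three classical facts.

- **Minsky's theorem [17].** It is undecidable whether a two-counter machine started with both counters at zero halts.
- **Dickson's lemma [18].** Let $X$ be finite and $\mu\in\mathbb Z$. In every infinite sequence $f_1,f_2,\dots$ of maps $X\to\{\mu,\mu+1,\dots\}\cup\{+\infty\}$, there are $i<j$ with $f_i\le f_j$ pointwise. (To reduce to the usual form, pass to a subsequence on which $f_i^{-1}(+\infty)$ is constant.)
- **Polyhedral computation [19].** Projections and integer hulls of polyhedra are computable polyhedra. On a non-empty polyhedron, a rational linear function either has a rational minimiser or takes arbitrarily low values at rational points.

### 2.2. Nets with costs and parameters

**Definition 2.1 (pcTPN).** A *parametric cost time Petri net* consists of:

- finite sets $P$ of places, $T$ of transitions and $\mathbb P$ of parameters;
- an initial marking $m_0\in\mathbb N^P$;
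- for each $t\in T$, vectors ${}^\bullet t,t^\bullet\in\mathbb N^P$ and a static interval $I_s(t)$ whose finite end-points lie in $\mathbb N\cup\mathbb P$;
- firing costs $\mathsf{cost}:T\to\mathbb Z$ and cost rates $\mathsf{rate}:\mathbb N^P\to\mathbb Z$.

The transitions enabled by a marking $m$ form the set $\mathsf{en}(m)=\{t\mid m\ge{}^\bullet t\}$. A *valuation* is a vector $v\in\mathbb R_{\ge0}^{\mathbb P}$ for which every instantiated interval $v(I_s(t))$ is non-empty. When parameters are said to be *bounded*, valuations must also respect a given integer upper bound. We allow real valuations so that state classes are polyhedra, but the problems below concern rational or integer ones.

**Definition 2.2 (Semantics).** A *state* $(m,I,c,v)$ consists of a marking, an interval $I(t)$ for each $t\in\mathsf{en}(m)$, a cost and a valuation. Initially, $m=m_0$, $I(t)=v(I_s(t))$ and $c=0$.

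The *step* $t@d$ waits for $d$ time units and then fires $t\in\mathsf{en}(m)$. It is possible when $d\in I(t)$ and $I(t')\ominus d\ne\emptyset$ for all $t'\in\mathsf{en}(m)$. It leads to $(m',I',c',v)$, where
$$m'=m-{}^\bullet t+t^\bullet,\qquad c'=c+\mathsf{rate}(m)\,d+\mathsf{cost}(t).$$
A transition $t'\ne t$ in $\mathsf{en}(m-{}^\bullet t)$ is *persistent* and receives $I'(t')=I(t')\ominus d$. Every other $t'\in\mathsf{en}(m')$ is *newly enabled* and receives $I'(t')=v(I_s(t'))$.

A *run* is a finite sequence of steps from an initial state. Its cost is that of its last state. Costs are thus read just after the last firing, as in the state classes of [1]. The *date* of a firing is the total delay up to it. The net is *bounded* if finitely many markings are reachable, and *safe* if no place ever holds two tokens.

### 2.3. Parametric cost problems

Fix a set $\mathsf{Goal}$ of markings, and let $V$ be either the set of rational valuations or the set of integer valuations.

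1. The *existential problem* asks whether, for some $v\in V$, a run reaches $\mathsf{Goal}$ with cost at most a given $c_{\max}$.
2. *Bounded synthesis* asks for all such $v\in V$.
3. *Optimal synthesis* asks for the infimum cost of the runs that reach $\mathsf{Goal}$ with a valuation in $V$, and for all $v\in V$ that attain it.

*Time-bounded reachability* is the existential problem with all rates equal to $1$ and all firing costs equal to $0$.

## 3. Undecidability

We present a two-counter machine as a finite set of instructions $(s,\mathit{op},s')$ between control states. Here $\mathit{op}$ is $\mathsf{inc}_j$, $\mathsf{dec}_j$ or $\mathsf{zero}_j$, with $j\in\{1,2\}$. A conditional instruction of Minsky is written as one $\mathsf{dec}_j$ and one $\mathsf{zero}_j$ instruction leaving the same state.

A *path* is a sequence $\iota_1\cdots\iota_n$ of consecutive instructions starting in the initial state $s_0$. For $1\le k\le n+1$, let $x_k^j$ be the number of $\mathsf{inc}_j$ minus the number of $\mathsf{dec}_j$ among $\iota_1,\dots,\iota_{k-1}$. The path is *valid* if all $x_k^j$ are non-negative and $x_k^j=0$ whenever $\iota_k$ is a $\mathsf{zero}_j$ instruction.

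The machine halts exactly when some valid path ends in $s_{halt}$. By appending an increment and a fresh halting state, we may assume that $s_{halt}\ne s_0$ and that only an increment enters $s_{halt}$.

**Proposition 3.1.** *From a two-counter machine $\mathcal M$, one can construct a safe net with two parameters $a,b$, and a marking $m_{halt}$, such that:*

1. *if $m_{halt}$ is reachable, for any valuation and at any date, then $\mathcal M$ halts;*
2. *if $\mathcal M$ halts, then $m_{halt}$ is reached at date $1$ for some rational $a,b\in(0,1]$.*

*Hence, over rational valuations, time-bounded reachability and the existential problem are undecidable for bounded nets, for every fixed $c_{\max}\ge1$.*

**Proof.** Three tokens circulate in three *delay lines*, numbered $0,1,2$. Each instruction relaunches them in that order, on trips of duration $b$ or $a+b$. The two gaps between the launches represent the counters.

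**The net.** Give each instruction $\iota$ a vector $(e_0(\iota),e_1(\iota),e_2(\iota))$ according to its operation:

| $\mathsf{inc}_1$ | $\mathsf{dec}_1$ | $\mathsf{inc}_2$ | $\mathsf{dec}_2$ | $\mathsf{zero}_1,\ \mathsf{zero}_2$ |
|:-:|:-:|:-:|:-:|:-:|
| $(0,1,1)$ | $(1,0,0)$ | $(0,0,1)$ | $(1,1,0)$ | $(0,0,0)$ |

Thus $e_j(\iota)-e_{j-1}(\iota)$ is the change that $\iota$ makes to counter $j$.

Line $i$ has three places $u_i,p_i,r_i$. The *control places* are the states of $\mathcal M$, together with two fresh places $q_{\iota,1},q_{\iota,2}$ for each instruction $\iota=(s,\mathit{op},s')$. We also write $q_{\iota,0}=s$ and $q_{\iota,3}=s'$. There are two further places, $\ell$ and $w$.

Call the places $r_0,r_1,r_2$ *volatile*, and likewise $q_{\iota,j}$ when $\iota$ is a $\mathsf{zero}_j$ instruction. The following table lists all transitions, for $i\in\{0,1,2\}$ and all instructions $\iota$.

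| Transition | Consumes | Produces | Interval |
|---|---|---|:-:|
| extra delay of line $i$ | $u_i$ | $p_i$ | $[a,a]$ |
| basic delay of line $i$ | $p_i$ | $r_i$ | $[b,b]$ |
| launch $t_{\iota,i}$ | $q_{\iota,i}$ and $r_i$ | $q_{\iota,i+1}$, and $u_i$ if $e_i(\iota)=1$, $p_i$ otherwise | $[0,0]$ |
| sink of each volatile place | that place | nothing | $[0,0]$ |
| loop | $\ell$ | $\ell$ | $[a,a]$ |
| timer | $w$ | nothing | $[1,1]$ |

The initial marking is $\{s_0,r_0,r_1,r_2,\ell,w\}$, and $m_{halt}=\{s_{halt},\ell\}$. Each line, the set of control places, $\{\ell\}$ and $\{w\}$ start with one token each. No transition increases any of these six counts, so the net is safe. Because of the sinks, time cannot pass while a volatile place is marked.

**The dates.** For a path $\iota_1\cdots\iota_n$, define
$$\tau_k^i=(k-1)\,b+a\sum_{h<k}e_i(\iota_h)\qquad(1\le k\le n+1,\ \ 0\le i\le2).$$
The choice of the vectors $e(\iota)$ gives
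$$\tau_k^j-\tau_k^{j-1}=a\,x_k^j\qquad(j=1,2).\tag{1}$$

**From the net to the machine.** Consider a run that reaches $m_{halt}$. The timer has fired, so time has passed. The loop is always enabled and would forbid this if $a=0$. Hence $a>0$.

The control token follows a path $\iota_1\cdots\iota_n$ from $s_0$ to $s_{halt}$, firing $t_{\iota_k,0},t_{\iota_k,1},t_{\iota_k,2}$ in this order for each $k$. The token of line $i$ is in $r_i$ at date $0$ and never waits there. After its $k$-th launch, it needs exactly $b+a\,e_i(\iota_k)$ time units to return. By induction on $k$, the launch $t_{\iota_k,i}$ therefore occurs at date $\tau_k^i$.

Dates do not decrease along a run, so (1) gives $x_k^j\ge0$ for $k\le n$. This extends to $k=n+1$ because $\iota_n$ is an increment. If $\iota_k$ is a $\mathsf{zero}_j$ instruction, the volatile place $q_{\iota_k,j}$ is marked from $\tau_k^{j-1}$ to $\tau_k^j$. These dates are then equal, and (1) gives $x_k^j=0$. The path is valid, so $\mathcal M$ halts.

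**From the machine to the net.** Let $\iota_1\cdots\iota_n$ be a valid path to $s_{halt}$. Take $a=\frac1{n(n+1)}$ and $b=na$. Every $\tau_k^i$ is at most $n(a+b)=1$. By validity, (1), and $a(x_k^1+x_k^2)\le an=b$, we have
$$\tau_k^0\le\tau_k^1\le\tau_k^2\le\tau_k^0+b\le\tau_{k+1}^0\qquad(1\le k\le n).\tag{2}$$

Schedule $t_{\iota_k,i}$ at date $\tau_k^i$, and the sink of $r_i$ at date $\tau_{n+1}^i$. Schedule the delay transitions, the loop and the timer whenever they are due, up to and including date $1$. At equal dates, put the transitions with a positive interval first, then the launches in path order, then the sinks.

By (2), the launches occur in path order. Each launch or scheduled sink occurs just as its line token reaches $r_i$, or at date $0$ for the initial tokens. So every firing finds its input tokens.

No deadline is missed. Each transition with a positive interval fires when due. Each $[0,0]$ transition has a volatile input place, and no volatile place stays marked for a positive duration. For $r_i$ this holds by construction, and for $q_{\iota_k,j}$ it follows from (1) and $x_k^j=0$.

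The schedule is thus a run, and it ends in $m_{halt}$ at date $1$. ∎

**Example 3.2.** Let $0<a\le b$. Along the path $\mathsf{inc}_1,\mathsf{dec}_1,\mathsf{zero}_1$, the launch dates are $(0,0,0)$, then $(b,\,b+a,\,b+a)$, then $(2b+a,\,2b+a,\,2b+a)$. If a path begins with $\mathsf{dec}_1$ instead, its second instruction needs the dates $(b+a,\,b,\,b)$. No run can fire at these dates in this order.

## 4. Symbolic semi-algorithms for synthesis

### 4.1. State classes

We recall the state classes of [20], with the costs and parameters of [1]. Let $\sigma$ be the transition sequence of some run, and let $m_\sigma$ be the marking it reaches. The *state class* of $\sigma$ is $C_\sigma=(m_\sigma,D_\sigma)$. Its domain $D_\sigma$ consists of the points $(\theta,c,v)$ such that some run with sequence $\sigma$ ends in a state $(m_\sigma,I,c,v)$ with $\theta_t\in I(t)$ for all $t\in\mathsf{en}(m_\sigma)$.

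At a marking $m$ with $t\in\mathsf{en}(m)$, call $(\theta',c',v)$ a *$t$-successor* of $(\theta,c,v)$ when:

- $\theta_t\le\theta_{t'}$ for all $t'\in\mathsf{en}(m)$;
- $\theta'_{t'}=\theta_{t'}-\theta_t$ for persistent $t'$, and $\theta'_{t'}\in v(I_s(t'))$ for newly enabled $t'$;
- $c'=c+\mathsf{rate}(m)\,\theta_t+\mathsf{cost}(t)$.

The transition $t$ is *firable* from $(m,D)$ if some point of $D$ meets the first condition.

**Lemma 4.1.** *$D_{\sigma t}$ is the set of $t$-successors of the points of $D_\sigma$.*

**Proof.** Fix a state $(m,I,c,v)$ reached by $\sigma$. The step $t@d$ is possible exactly when some $\theta\in\prod_{t'}I(t')$ satisfies $\theta_t=d\le\theta_{t'}$ for all $t'$. As $\theta$ ranges over these vectors, the differences $\theta_{t'}-d$ for $t'\ne t$ range independently over the intervals $I(t')\ominus d$. For persistent transitions, these are the new intervals. Newly enabled transitions and the cost are treated identically in both definitions. ∎

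The initial domain is a polyhedron, so every $D_\sigma$ is a computable polyhedron. In particular it has a rational point, so allowing real valuations adds no reachable marking.

**Definition 4.2 (Subsumption).** A point $(\theta,c',v)$ *improves* $(\theta,c,v)$ if $c'\le c$. We write $(m,D)\preccurlyeq(m',D')$ if $m=m'$ and every point of $D$ is improved by a point of $D'$.

This is the relation of [1, Definition 4.4], which compares infimum costs at fixed $(\theta,v)$. Indeed, in a polyhedron such an infimum is either attained or equal to $-\infty$.

### 4.2. Bounded-cost and infimum-cost synthesis

Let $H$ be an operator on polyhedra, and write $H(m,D)=(m,H(D))$.

**Algorithm 1.** Exploration with operator $H$.

```
Passed ← ∅;  Waiting ← {initial class};  G ← ∅
while Waiting ≠ ∅ do
    remove some C_σ = (m, D) from Waiting
    if m ∈ Goal then
        G ← G ∪ {(c, v) | (θ, c, v) ∈ H(D) for some θ}
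    if no C' ∈ Passed satisfies H(C_σ) ≼ H(C') then
        add C_σ to Passed
        for each t firable from H(C_σ), add C_σt to Waiting
```

For bounded synthesis, the output is $\{v\mid(c,v)\in G\text{ for some }c\le c_{\max}\}$. For optimal synthesis, it is $c^*=\inf\{c\mid(c,v)\in G\}$, with $\inf\emptyset=+\infty$, together with $\{v\mid(c^*,v)\in G\}$.

Algorithms 2 and 3 of [1] are the case where $H$ is the identity, and Algorithms 4 and 5 are the case $H=\mathsf{IH}$. They update these same outputs at each iteration instead of storing $G$.

Say that $H$ is *exact on $V$* if, for every class $C_\sigma$:

- **(E1)** $H(D_\sigma)\subseteq D_\sigma$, and $H(D_\sigma)$ contains every point of $D_\sigma$ whose valuation is in $V$;
- **(E2)** every point of $H(D_\sigma)$ costs at least as much as some point of $H(D_\sigma)$ whose valuation is in $V$.

Let $R$ be the set of pairs $(c,v)$ such that a run with valuation $v$ reaches $\mathsf{Goal}$ at cost $c$.

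**Proposition 4.3.** *Let $H$ be exact on $V$. Then $G\subseteq R$ after every iteration of Algorithm 1. If the algorithm terminates, its outputs, restricted to $V$, solve bounded and optimal synthesis over $V$.*

**Proof.** The inclusion $G\subseteq R$ follows from $H(D_\sigma)\subseteq D_\sigma$.

Suppose that the algorithm has terminated. Call a point of $D_\sigma$ *covered* if it is improved by a point of $H(D_\pi)$ for some $C_\pi$ in Passed with $m_\pi=m_\sigma$. We show, by induction on $\sigma$, that all points of $D_\sigma$ with valuation in $V$ are covered.

This holds for every class $C$ that ever entered Waiting, and so for the initial class. Indeed, those points lie in $H(C)$ by (E1), and $H(C)\preccurlyeq H(C')$ for some $C'$ in Passed, possibly $C$ itself.

Now let $x\in D_{\sigma t}$ have its valuation in $V$. By Lemma 4.1, it is a $t$-successor of some $y\in D_\sigma$. By induction, lowering the cost of $y$ by some $\gamma\ge0$ gives a point $y'\in H(D_\pi)$, with $C_\pi$ in Passed and $m_\pi=m_\sigma$. So $t$ is firable from $H(C_\pi)$, and $C_{\pi t}$ entered Waiting. Lowering the cost of $x$ by $\gamma$ gives a $t$-successor of $y'$. That point lies in $D_{\pi t}$, so it is covered, and therefore so is $x$.

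Write $G_V$ and $R_V$ for the restrictions of $G$ and $R$ to valuations in $V$. Every passed goal class has contributed to $G$. Hence each $(c,v)\in R_V$ has some $(c',v)\in G_V$ with $c'\le c$. Since also $G_V\subseteq R_V$, the two sets give the same valuations within any budget, the same infimum cost, and the same valuations attaining it.

By (E2), that infimum is $c^*$. If it is finite, it is attained in $G$, a finite union of polyhedra, and hence in $G_V$ by (E2). ∎

The identity is exact on rational valuations: (E1) is trivial, and (E2) is the fact about linear functions recalled in Section 2.1. This proves the correctness of the two rational semi-algorithms.

## 5. Restricting to integer parameters

To apply Proposition 4.3 to the integer hull, we express a run as an average of runs with integer dates.

**Lemma 5.1.** *If $(\theta,c,v)\in D_\sigma$ and $v$ is an integer valuation, then $(\theta,c,v)\in\mathsf{IH}(D_\sigma)$.*

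**Proof.** Let $\sigma=t_1\cdots t_n$ visit the markings $m_0,\dots,m_n$. Let $\alpha_t\in\mathbb N$ and $\beta_t\in\mathbb N\cup\{\infty\}$ be the end-points of $v(I_s(t))$. For $t\in\mathsf{en}(m_k)$, let $\nu(k,t)$ be the last step $h\le k$ that newly enabled $t$, or $0$ if there is none. These indices depend only on $\sigma$.

Describe a run and a choice of $\theta$ by a vector $z=(\tau,\varphi)$. Here $\tau_0=0$, $\tau_k$ is the date of the $k$-th firing, and $\varphi_t=\tau_n+\theta_t$. After step $k$, the interval of $t$ is $v(I_s(t))\ominus(\tau_k-\tau_{\nu(k,t)})$. By Definition 2.2, the possible vectors $z$ are therefore exactly the solutions of $\tau_0=0$ and
$$
\begin{aligned}
&\tau_k\ge\tau_{k-1},\qquad \tau_k-\tau_{\nu(k-1,t_k)}\ge\alpha_{t_k} &&(1\le k\le n),\\
&\tau_k-\tau_{\nu(k-1,t)}\le\beta_t &&(1\le k\le n,\ t\in\mathsf{en}(m_{k-1})),\\
&\varphi_t\ge\tau_n,\qquad \alpha_t\le\varphi_t-\tau_{\nu(n,t)}\le\beta_t &&(t\in\mathsf{en}(m_n)).
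\end{aligned}
$$
The corresponding point of $D_\sigma$ is
$$F(z)=\Big((\varphi_t-\tau_n)_t,\ \ \sum_{k=1}^n\big[\mathsf{rate}(m_{k-1})(\tau_k-\tau_{k-1})+\mathsf{cost}(t_k)\big],\ \ v\Big).$$
The map $F$ is affine with integer coefficients.

Take a solution $z$ with $F(z)=(\theta,c,v)$. For $\lambda\in[0,1)$, obtain $z_\lambda$ by replacing each coordinate $y$ of $z$ by $\lfloor y+\lambda\rfloor$. This keeps $\tau_0=0$. Every other non-trivial constraint has the form $y\le y'+N$ with $N\in\mathbb Z$, and so implies $\lfloor y+\lambda\rfloor\le\lfloor y'+\lambda\rfloor+N$. Thus $z_\lambda$ is a solution, and $F(z_\lambda)$ is an integer point of $D_\sigma$.

Since $\int_0^1\lfloor y+\lambda\rfloor\,d\lambda=y$ for every real $y$, we obtain
$$F(z)=\int_0^1F(z_\lambda)\,d\lambda.$$
The integrand takes finitely many values, so this is a convex combination of integer points of $D_\sigma$. ∎

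**Proposition 5.2.** *The operator $\mathsf{IH}$ is exact on integer valuations. Hence, whenever Algorithm 1 terminates with $H=\mathsf{IH}$, its outputs, restricted to integer valuations, solve both synthesis problems over those valuations.*

**Proof.** Condition (E1) follows from the convexity of $D_\sigma$ and Lemma 5.1. Condition (E2) holds because a convex combination of integer points costs at least as much as the cheapest of them. Now apply Proposition 4.3. ∎

## 6. Termination of the integer algorithms

We make the three assumptions of [1, Section 6]:

1. the net is bounded;
2. the parameters are bounded;
3. for each integer valuation, the costs of runs are bounded below.

Negative rates, negative firing costs and intervals $[\alpha,\infty)$ remain allowed.

The next statement is the well-quasi-order property of [1, Proposition 6.1]. We write out the integer hulls, which are what the algorithms compare. They cannot be omitted, as [1, Example 4.6] shows.

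**Proposition 6.1.** *Under assumptions 1–3, every infinite sequence $C_1,C_2,\dots$ of state classes contains two classes with $i<j$ and $\mathsf{IH}(C_j)\preccurlyeq\mathsf{IH}(C_i)$.*

**Proof.** By assumption 1, we may pass to a subsequence with a common marking and write $C_i=(m,D_i)$. By assumption 2, the set $V$ of integer valuations is finite. Assumption 3 therefore gives one lower bound $\mu\in\mathbb Z$ on the costs of all runs with a valuation in $V$.

Choose an integer $K$ greater than the parameter bound and all constants in static intervals. The operation $\ominus$ never increases an end-point, so in every reachable state all finite end-points are below $K$. Hence $\theta_t\in I(t)$ if and only if $\min(\theta_t,K)\in I(t)$. Writing $\hat\theta=(\min(\theta_t,K))_t$, the definition of state classes gives
$$(\theta,c,v)\in D_i\iff(\hat\theta,c,v)\in D_i.\tag{3}$$

On the finite set $\{0,\dots,K\}^{\mathsf{en}(m)}\times V$, define
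$$f_i(\theta,v)=\min\{c\in\mathbb Z\mid(\theta,c,v)\in D_i\},$$
with $\min\emptyset=+\infty$. All values are at least $\mu$. Dickson's lemma provides $i<j$ with $f_i\le f_j$.

Let $(\theta,c,v)$ be an integer point of $D_j$, and put $c'=f_i(\hat\theta,v)$. By (3), we have $c'\le f_j(\hat\theta,v)\le c$ and $(\theta,c',v)\in D_i$. So every integer point of $D_j$ is improved by an integer point of $D_i$.

A point of $\mathsf{IH}(D_j)$ is a convex combination of integer points of $D_j$. Replace each of them by its improvement and keep the weights. The result is a point of $\mathsf{IH}(D_i)$ that improves the original one. ∎

**Corollary 6.2.** *Under assumptions 1–3, Algorithm 1 with $H=\mathsf{IH}$ terminates, whatever the order in which classes are selected. It solves bounded and optimal synthesis over integer valuations, and returns each set of valuations as the integer points of a finite union of polyhedra.*

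**Proof.** List the classes in the order in which they enter Passed. No hull in this list is subsumed by an earlier one, so the list is finite by Proposition 6.1. Each of its classes adds at most $|T|$ classes to Waiting, and each iteration removes one. The loop therefore stops. The outputs are finite unions of polyhedra by construction, and they are correct by Proposition 5.2. ∎

## 7. Conclusion

We have reproved both principal results of [1] under their original hypotheses. For rational parameters, undecidability follows from three delay lines visited in a fixed order, where the order of time itself keeps the counters non-negative. For bounded integer parameters, in bounded nets with run costs bounded below, symbolic synthesis rests on two independent facts. Rounding dates shows that integer hulls lose no behaviour at integer valuations. Dickson's lemma, applied to the integer points that generate those hulls, shows that the exploration stops.
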